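\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Vc}{V_{\mathrm{cl}}}
\newcommand{\tk}{\tilde{k}}

\title{\bf Non-perturbative bounds on the relative entropy variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative entropy $S$ and its variance $V$ control the errors of quantum hypothesis testing. De Boer, Godet, Kastikainen and Keski-Vakkuri proved that $V\geq 2S$ at leading order for nearby states in finite dimensions. More recently Schmitt showed, also in finite dimensions, that $V$ is at least the variance $\Vc$ of the classical problem with the same error trade-off.

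We find an exact formula for $V-\Vc$ and bound it on both sides, for normal states with finite relative entropy on any von Neumann algebra. If $\sigma\leq e^R\rho$, we obtain $V\geq(2-\frac23R)S+\frac16(1+e^{-R})N^2$, where $N$ is the trace norm of $[\rho,\log(\rho+\sigma)]$ or its modular analog. Both coefficients are asymptotically optimal as $R\to0$. In the other direction we prove $\sqrt V\leq\sqrt{\Vc}+1$, with the optimal constant. This follows from a finer bound which, in finite dimensions, is saturated exactly when $\rho$ is pure up to a tensor factor shared with $\sigma$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper has three aims: i) to extend the perturbative inequality between the relative entropy and its variance found in \cite{dBGKK} to states at a finite distance, ii) to complement it with an upper bound on the variance that does not depend on the dimension, and iii) to do both on arbitrary von Neumann algebras, which include the local algebras of quantum field theory.

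\medskip

Let us first recall the background. When $\rho$ is tested against $\sigma$ on $n$ copies, the relative entropy $S=S(\rho\|\sigma)$ and its variance $V=V(\rho\|\sigma)$ give the terms of order $n$ and $\sqrt n$ in the logarithm of the optimal type II error \cite{Li,TH}. The variance also plays a role in single-shot problems \cite{BNW}. For a family $\rho=\sigma+\lambda\rho^{(1)}+O(\lambda^2)$ of full-rank density matrices, the two quantities start as $\frac{\lambda^2}{2}S^{(2)}$ and $\frac{\lambda^2}{2}V^{(2)}$. The main theorem of de Boer, Godet, Kastikainen and Keski-Vakkuri \cite[Theorem 1]{dBGKK} is
\begin{equation}\label{old}
V^{(2)}\geq 2S^{(2)},\qquad\text{with equality if and only if }[\sigma,\rho^{(1)}]=0 .
\end{equation}
They point out that their proof is tied to finite dimensions, and they ask about upper bounds on the variance.

Since then, Frenkel \cite{Frenkel} has shown that $S$ is determined by the optimal errors of tests on a single copy. This led to a new family of divergences \cite{HT,BHT} and to the layer cake formulas of \cite{CL,LHC,YG}. These associate to $(\rho,\sigma)$ a classical testing problem with the same error trade-off and the same relative entropy. Frenkel's formula is now known on every von Neumann algebra \cite{KSLC,CFLS}; see also \cite{HMT}. The result closest to ours is due to Schmitt \cite[Proposition 6.5]{Schmitt}. By differentiating a R\'enyi inequality of \cite{BHT}, he proved in finite dimensions that the variance of the classical problem satisfies
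\begin{equation}\label{schmitt}
\Vc\leq V .
\end{equation}
This argument gives no information on the size of the difference, or on when it vanishes. Other recent comparisons between optimal errors and the relative modular spectrum, aimed at the asymptotics in $n$, can be found in \cite{CL2,GW}.

\medskip

Our results are as follows. Unless stated otherwise, they concern normal states with $S<\infty$ on an arbitrary von Neumann algebra. After a review in section \ref{sec:review}, we prove in section \ref{sec:lower} the identity $V=\Vc+Q$, where $Q\geq0$ is an explicit integral that measures how far the optimal tests are from being nested (Theorem \ref{thm:identity}). For perturbations dominated by a multiple of a faithful state $\sigma$, we deduce
\begin{equation}\label{intro1}
V^{(2)}\geq 2S^{(2)}+\frac16\big\|[\rho^{(1)},\log\sigma]\big\|_1^2 ,
\end{equation}
with the optimal constant (Theorem \ref{thm:pert}). When there is no trace, commutator norms are defined through the modular flow. Our first main result is the version at finite distance (Theorem \ref{thm:ratio}): if $\sigma\leq e^R\rho$, then
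\begin{equation}\label{intro2}
V\geq\frac{2S}{\int_0^1e^{Rs^2}ds}+\frac{1+e^{-R}}{6}\big\|[\rho,\log(\rho+\sigma)]\big\|_1^2 .
\end{equation}
We also determine the exact minimum of $V$ at given $S$ and $R$. The first term comes from a classical argument of Bennett \cite{Bennett}, and in finite dimensions it could also be obtained by combining that argument with \eqref{schmitt}. The commutator term and the equality condition rely on the formula for $Q$.

Our second main result, in section \ref{sec:upper}, is a converse to \eqref{schmitt}. We bound $V$ from above in terms of the single-copy error trade-off and find all finite-dimensional pairs that saturate the bound (Theorem \ref{thm:upper}). In particular,
\begin{equation}\label{intro3}
\sqrt{\Vc}\leq\sqrt V\leq\sqrt{\Vc}+1 ,
\end{equation}
and the constant $1$ cannot be lowered. Thus the data that determine $S$ in Frenkel's formula also determine $\sqrt V$ to within one nat, for a system of any size.

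\medskip

Section \ref{sec:discussion} lists some open questions. Two known operator formulas are proved in the generality we need in Appendix \ref{app:trace}, and the passage to general von Neumann algebras is made in Appendix \ref{app:reduction}.

\section{Review of the variance and of optimal tests}\label{sec:review}

In this section we fix the notation and introduce two random variables, one built from the relative modular operator and one from the optimal tests.

\subsection{Setup}

Let $\rho,\sigma$ be normal states on a von Neumann algebra $\M$ with $S(\rho\|\sigma)<\infty$. The support of $\rho$ then lies in that of $\sigma$. We compress $\M$ to the latter, so that \emph{$\sigma$ is faithful throughout}. Logarithms are natural, $P^\perp=1-P$, and $\{A>x\}$ is the spectral projection of $A$ for $(x,\infty)$.

We speak of the \emph{tracial setting} when $\M$ has a faithful normal finite trace $\Tr$ and the states have bounded densities with bounded inverses, again denoted by $\rho$ and $\sigma$. Full-rank density matrices are the basic example.

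Let $\Omega$ be the vector representing $\rho$ in the standard form and let $\Delta=\Delta_{\sigma,\rho}$ be the relative modular operator. We denote by $X$ a random variable whose law is the spectral measure of $-\log\Delta$ in $\Omega$. By definition,
\begin{equation}
S=\E X,\qquad V=\Var X\in[0,\infty].
\end{equation}
In the tracial setting, and for all density matrices, $X$ has the Nussbaum--Szko{\l}a law \cite{NS}
\begin{equation}\label{NS}
\E f(X)=\int a\,f\big(\log(a/b)\big)\,\Tr\big[E_\rho(da)E_\sigma(db)\big],
\end{equation}
where $E_\rho,E_\sigma$ are the spectral measures. Then $S$ and $V$ are the mean and variance of $\log\rho-\log\sigma$ in the state $\rho$. We will use the standard variational formula behind Kosaki's expression for $S$ \cite{Kosaki}: for $t>0$,
\begin{equation}\label{G}
G(t):=\E\frac{1}{1+te^{-X}}=\sup_{a\in\M}\big[2\operatorname{Re}\rho(a)-\rho(a^*a)-t\sigma(aa^*)\big].
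\end{equation}

For a faithful normal state $\mu$ with modular group $\theta^\mu$, and a Hermitian normal functional $\delta$, put
\begin{equation}
N_\mu(\delta)=\sup_{r\neq0}\frac{\|\delta\circ\theta^\mu_r-\delta\|}{|r|},\qquad N=N_{(\rho+\sigma)/2}(\rho).
\end{equation}
If $\mu$ has a bounded invertible density, the curve $r\mapsto\mu^{-ir}\delta\mu^{ir}$ has constant speed in trace norm. Hence
\begin{equation}
N_\mu(\delta)=\|[\delta,\log\mu]\|_1,\qquad N=\|[\rho,\log(\rho+\sigma)]\|_1
\end{equation}
in the tracial setting and for density matrices. In general we say that $\rho$ and $\sigma$ \emph{commute} if $N=0$.

\subsection{Optimal tests}

A test $0\leq T\leq1$ has errors $1-\rho(T)$ and $\sigma(T)$. Their trade-off is encoded in the testing curve, or hockey-stick divergence,
\begin{equation}
F(t)=\max_{0\leq T\leq1}\big[\rho(T)-t\sigma(T)\big].
\end{equation}
Write $A_t=\rho-t\sigma=A_t^+-A_t^-$ for the Jordan decomposition. The maximum is attained at the support projection $P_t$ of $A_t^+$, the Neyman--Pearson test. Thus $F$ is the supremum in \eqref{G} restricted to projections, and
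\begin{equation}\label{FG}
1-t\leq F(t)\leq G(t)\leq1 .
\end{equation}
The function $F$ is convex, so it is differentiable outside a countable set. We call its points of differentiability \emph{regular}.

\begin{lemma}\label{lem:tests}
(a) If $t$ is regular, then $F'(t)=-\sigma(P_t)$ and the support of $A_t^-$ is $P_t^\perp$.

(b) Let $A$ be a Hermitian normal functional whose positive and negative parts have supports $P$ and $P^\perp$. If $T_n$ are projections with $A(T_n)\to A(P)$, then $T_n\to P$ strongly.
\end{lemma}

\begin{proof}
(a) Any maximizer $T$ at $t$ satisfies $F(s)\geq F(t)-(s-t)\sigma(T)$ for all $s$, so $\sigma(T)=-F'(t)$. Both $P_t$ and the complement of the support of $A_t^-$ are maximizers, and the second dominates the first. They coincide because $\sigma$ is faithful.

(b) The functional $A^++A^-$ is faithful, and
\[
(A^++A^-)\big((T_n-P)^2\big)=A^+(T_n^\perp)+A^-(T_n)=A(P)-A(T_n)\to0 . \qedhere
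\]
\end{proof}

In particular $t\mapsto P_t$ is strongly continuous at regular points, so the integrands below are measurable.

\subsection{The associated classical problem}

By \eqref{FG}, the convex function $F$ decreases from $1$ to $0$. Therefore $t\,F''(dt)$ is a probability measure on $(0,\infty)$. We take it as the law of $e^Y$, so that
\begin{equation}\label{Y}
F(t)=\E(1-te^{-Y})_+,\qquad \Prob(Y>\log t)=F(t)-tF'(t)=\rho(P_t),
\end{equation}
where the second relation holds for regular $t$. This is the layer cake distribution of \cite{LHC}. It is the law, under the null hypothesis, of the log-likelihood ratio of a classical problem with testing curve $F$. We define
\begin{equation}
\Vc=\Var Y ,
\end{equation}
which is called the tracial joint variance in \cite{Schmitt}. If $\sigma\leq e^R\rho$, then $P_t=1$ and $F(t)=1-t$ for $t<e^{-R}$, and so
\begin{equation}\label{Ybound}
Y\geq-R,\qquad\E e^{-Y}=1 .
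\end{equation}

It is convenient to view $F$ and $G$ as tail probabilities. Let $W_1$ be a standard exponential variable and $W_2$ a standard logistic variable, independent of $X$ and $Y$. Setting $Z=Y-W_1$ and $U=X+W_2$, we have
\begin{equation}\label{ZU}
\begin{aligned}
\Prob(Z>x)&=F(e^x),&\E Z&=\E Y-1,&\Var Z&=\Vc+1,\\
\Prob(U>x)&=G(e^x),&\E U&=S,&\Var U&=V+\pi^2/3 .
\end{aligned}
\end{equation}

\section{Non-perturbative lower bounds}\label{sec:lower}

In this section we compute $V-\Vc$. We use the result first to sharpen \eqref{old}, and then to carry the sharpened inequality over to states at a finite distance.

\subsection{An exact formula for the variance}

Classical likelihood ratio tests are nested, meaning that $P_s^\perp P_t=0$ for $s<t$. To measure the failure of this property we define, for $0<s<t$,
\begin{equation}
k(s,t)=-\rho(P_s^\perp P_t),\qquad\tk(s,t)=-\sigma(P_s^\perp P_t).
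\end{equation}
Evaluating $A_s$ and $A_t$ on $P_s^\perp P_t$ and using the supports of their parts gives
\[
k-s\tk=A_s^-(P_t)\geq0,\qquad t\tk-k=A_t^+(P_s^\perp)\geq0 .
\]
The sum of these relations is $(t-s)\tk\geq0$. Hence $k$ and $\tk$ are real, and
\begin{equation}\label{kk}
0\leq s\,\tk(s,t)\leq k(s,t)\leq t\,\tk(s,t).
\end{equation}

\begin{theorem}\label{thm:identity}
For normal states with $S<\infty$ we have $\E Y=S$ and, in $[0,\infty]$,
\begin{equation}\label{identity}
V=\Vc+Q,\qquad Q=2\iint_{0<s<t}k(s,t)\,\frac{ds}{s}\frac{dt}{t} .
\end{equation}
\end{theorem}

The statement $\E Y=S$ is Frenkel's formula \cite{Frenkel,KSLC,CFLS}, which we recover along the way. The ingredient we need is the representation of the logarithm in \cite[Proposition 4.1]{LHC}. In the tracial setting, for all sufficiently small $\gamma>0$,
\begin{equation}\label{log}
\log\rho-\log\sigma-\log\gamma=\int_\gamma^\infty P_t\,\frac{dt}{t} .
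\end{equation}
A proof is given in Appendix \ref{app:trace}.

\begin{proof}
Consider the tracial setting, and take $\gamma$ so small that $P_t=1$ for $t\leq\gamma$. Let $H$ be the operator \eqref{log}. By \eqref{Y}, $\rho(H)=\E(Y-\log\gamma)$, so $S=\E Y$. For $s<t$ we have $\rho(P_sP_t)=\rho(P_t)+k(s,t)$. This is real, so it also equals $\rho(P_tP_s)$. Therefore
\[
\rho(H^2)=2\int_\gamma^\infty\rho(P_t)\log\frac t\gamma\,\frac{dt}{t}+Q=\E(Y-\log\gamma)^2+Q .
\]
Subtracting $\rho(H)^2$ gives \eqref{identity}. The general case follows by approximation, as shown in Appendix \ref{app:reduction}.
\end{proof}

\subsection{The perturbative limit}

Let $\delta$ be a Hermitian normal functional with $\delta(1)=0$ and $-C\sigma\leq\delta\leq C\sigma$. It plays the role of $\rho^{(1)}$. Let $\Pi_x$ be the support of the positive part of $\delta-x\sigma$, and set
\begin{equation}
q(\sigma,\delta)=-2\iint_{x<y}\sigma(\Pi_x^\perp\Pi_y)\,dx\,dy .
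\end{equation}
For $0<\epsilon<1/C$ and $|x|\leq C$, $\Pi_x$ is the test $P_{1+\epsilon x}$ of the pair $(\sigma+\epsilon\delta,\sigma)$. The integrand vanishes outside $[-C,C]^2$, so $0\leq q<\infty$ by \eqref{kk}.

\begin{theorem}\label{thm:pert}
Let $\sigma$ be a faithful normal state and let $\rho_\lambda=\sigma+\lambda\delta_\lambda$ be normal states, where $-C\sigma\leq\delta_\lambda\leq C\sigma$ and $\delta_\lambda\to\delta$ in norm as $\lambda\downarrow0$. Then the limits $S^{(2)}=\lim2S/\lambda^2$ and $V^{(2)}=\lim2V/\lambda^2$ exist and are finite, and
\begin{equation}\label{pert}
V^{(2)}-2S^{(2)}=2q(\sigma,\delta)\geq\frac16N_\sigma(\delta)^2 .
\end{equation}
Moreover, $V^{(2)}=2S^{(2)}$ if and only if $N_\sigma(\delta)=0$.
\end{theorem}

The hypotheses hold for every differentiable family of density matrices around a full-rank $\sigma$, so the theorem contains \eqref{old}.

\begin{proof}
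We have $(1-C\lambda)\sigma\leq\rho_\lambda\leq(1+C\lambda)\sigma$. Hence the tests $P^\lambda_t$ of $(\rho_\lambda,\sigma)$ are trivial for $|t-1|>C\lambda$, the variable $Y_\lambda$ is uniformly $O(\lambda)$, and $\E e^{-Y_\lambda}=1$. The functional $(\rho_\lambda-e^{\lambda x}\sigma)/\lambda$ tends to $\delta-x\sigma$ in norm, so its maximizing tests are asymptotically maximizing for $\delta-x\sigma$. By Lemma \ref{lem:tests}, $P^\lambda_{e^{\lambda x}}\to\Pi_x$ strongly for all but countably many $x$. Dominated convergence gives
\[
\frac{\E Y_\lambda^2}{\lambda^2}\to2\int_{-\infty}^\infty x\big[\sigma(\Pi_x)-1_{x<0}\big]dx,\qquad\frac{Q}{\lambda^2}\to q(\sigma,\delta).
\]
Now $S=\E(e^{-Y_\lambda}-1+Y_\lambda)=\frac12\E Y_\lambda^2+O(\lambda^3)$ and $\Vc=\E Y_\lambda^2-S^2$. Theorem \ref{thm:identity} yields the existence of the limits and the equality in \eqref{pert}.

To bound $q$, consider the tracial setting and the family $\sigma+\lambda\delta$. As in \cite{dBGKK}, expanding the logarithm gives $S^{(2)}=\Tr\delta\cL$ and $V^{(2)}=2\Tr\sigma\cL^2$, where
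\[
\cL=\int_0^\infty(\sigma+w)^{-1}\delta\,(\sigma+w)^{-1}dw .
\]
Let $\nu(da,db)$ be the joint spectral measure of left and right multiplication by $\sigma$ in the vector $\delta\in L^2(\M,\Tr)$. Put $\omega=\log(a/b)$ and $y=\frac\omega2\coth\frac\omega2$. The map $\delta\mapsto\cL$ is multiplication by $\omega/(a-b)=2y/(a+b)$, and $\nu$ is symmetric, so
\[
q=\Tr\sigma\cL^2-\Tr\delta\cL=\int\frac{2}{a+b}\,y(y-1)\,d\nu .
\]
We have
\[
y(y-1)-\frac{\omega^2}{12}=\frac{\omega\,[\omega(\cosh\omega+2)-3\sinh\omega]}{12\sinh^2(\omega/2)}\geq0,
\]
because the bracket equals $\sum_{n\geq1}(2n-2)\omega^{2n+1}/(2n+1)!$. The map $\delta\mapsto[\log\sigma,\delta]$ is multiplication by $\omega$. For a contraction $B\in\M$, the Cauchy--Schwarz inequality therefore gives
\[
\big|\Tr B^*[\log\sigma,\delta]\big|^2\leq\frac{\sigma(BB^*)+\sigma(B^*B)}{2}\int\frac{2\omega^2}{a+b}\,d\nu\leq12q .
\]
Thus $N_\sigma(\delta)^2\leq12q$. Appendix \ref{app:comparable} extends this inequality to any $\M$.

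It follows that $q=0$ implies $N_\sigma(\delta)=0$. Conversely, suppose that $\delta$ is invariant under $\theta^\sigma$. The Radon--Nikodym theorem of Pedersen and Takesaki \cite{PT}, applied to $\sigma+\epsilon\delta$, gives $\delta=\sigma(h\,\cdot)$ with $h$ a bounded self-adjoint element of the centralizer of $\sigma$. The projections $\Pi_x=\{h>x\}$ are then nested, and $q=0$.
\end{proof}

\subsection{Lower bound for the ratio}

At finite distance, the ratio $V/S$ has no positive lower bound without a further assumption: a pure state tested against the maximally mixed state has $V=0$. We will assume $\sigma\leq e^R\rho$.

The extremal pairs will be the coins $(p,1-p)$ and $(pe^R,1-pe^R)$. Their relative entropy is a convex function of $p\in[0,e^{-R})$ which vanishes only at $p=0$ and diverges at the other endpoint. Given $S,R>0$, there is therefore a unique $p$ with
\begin{equation}
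S=-pR+(1-p)y_*,\qquad y_*=\log\frac{1-p}{1-pe^R} .
\end{equation}
Let $Y_*$ take the values $-R$ and $y_*$ with probabilities $p$ and $1-p$, and define
\begin{equation}
V_*(S,R)=\Var Y_*=p(1-p)(R+y_*)^2 .
\end{equation}

\begin{theorem}\label{thm:ratio}
Let $\rho,\sigma$ be normal states with $0<S<\infty$.

(a) We have $Q\geq N^2/6$, and $Q=0$ if and only if $\rho$ and $\sigma$ commute.

(b) If $\sigma\leq e^R\rho$ with $R<\infty$, then
\begin{equation}\label{ratio}
V\geq V_*(S,R)+\frac{1+e^{-R}}{6}N^2,\qquad\frac{V_*(S,R)}{S}\geq\frac{2}{\int_0^1e^{Rs^2}ds}\geq2-\frac{2R}{3} .
\end{equation}
Under this assumption, $V=V_*(S,R)$ if and only if the states commute and $Y$ has the law of $Y_*$. In particular the minimum $V_*(S,R)$ is attained for all $S,R>0$.
\end{theorem}

The main observation is that all pairs of states on a line segment have the same optimal tests, up to relabeling. This allows us to compare $Q$ with the perturbative quantity $q$ at the midpoint of $\rho$ and $\sigma$.

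\begin{proof}
Put $\mu=(\rho+\sigma)/2$ and $\delta=(\rho-\sigma)/2$, so that $-\mu\leq\delta\leq\mu$. For $x=(t-1)/(t+1)$, the functional $\delta-x\mu$ is a positive multiple of $\rho-t\sigma$, so $\Pi_x=P_t$. Changing variables,
\begin{equation}\label{transfer}
q(\mu,\delta)=4\iint_{0<s<t}\frac{k(s,t)+\tk(s,t)}{(1+s)^2(1+t)^2}\,ds\,dt\leq\iint_{0<s<t}\frac{k(s,t)}{1+s}\,\frac{ds}{s}\frac{dt}{t} .
\end{equation}
Here we used $\tk\leq k/s$ and $4t\leq(1+t)^2$. Theorem \ref{thm:pert} now gives $Q\geq2q\geq N^2/6$. If $N=0$, then $q=0$ by the same theorem, so $k=0$ almost everywhere and $Q=0$. This proves (a).

If $\sigma\leq e^R\rho$, then $k(s,t)=0$ for $s<e^{-R}$, and \eqref{transfer} improves to
\begin{equation}\label{QR}
Q\geq\frac{1+e^{-R}}{6}N^2 .
\end{equation}
We bound $\Vc$ by Bennett's interpolation argument \cite{Bennett}. Let $\pi$ be the quadratic polynomial that agrees with $e^{-y}$ at $-R$ and agrees with it to first order at $y_*$. Its leading coefficient is positive because $e^{-y}$ is strictly convex. The third derivative of $e^{-y}$ is negative, so the interpolation remainder shows that $e^{-y}\leq\pi(y)$ for $y\geq-R$, with equality only at $-R$ and $y_*$. By \eqref{Ybound},
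\[
\E\pi(Y)\geq1=\E\pi(Y_*) .
\]
Since $\E Y=\E Y_*=S$, we get $\Vc\geq V_*$, with equality exactly when $Y$ has the law of $Y_*$. Together with \eqref{identity}, \eqref{QR} and (a), this proves the first inequality in \eqref{ratio} and the equality statement.

It remains to estimate $V_*$. The variable $\xi=S-Y_*$ has mean zero, is at most $R+S$, and satisfies $\E e^\xi=e^S$. Since $(e^\xi-1-\xi)/\xi^2$ is increasing,
\[
e^S-1\leq V_*\sum_{m\geq0}\frac{(R+S)^m}{(m+2)!}=V_*\sum_{n,j\geq0}\frac{S^nR^j}{n!\,j!\,(n+j+1)(n+j+2)} .
\]
For integers $n,j$ we have $(n+j+1)(n+j+2)-(n+1)(4j+2)=(n-j)(n-j+1)\geq0$. Hence
\[
e^S-1\leq V_*\,\frac{e^S-1}{2S}\sum_{j\geq0}\frac{R^j}{j!\,(2j+1)}=V_*\,\frac{e^S-1}{2S}\int_0^1e^{Rs^2}ds .
\]
Finally $j!\,(2j+1)\geq3^j$ by induction, so the integral is at most $(1-R/3)^{-1}$ for $R<3$. For $R\geq3$ the last inequality in \eqref{ratio} is trivial.
\end{proof}

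The next two examples show in what sense the coefficients are optimal.

\subsubsection{Two coins}

Letting $p\to0$ at fixed $R$ gives
\[
\frac{V_*}{S}\to\frac{R^2}{e^R-1-R}=2-\frac{2R}{3}+O(R^2),
\]
so the number $2/3$ cannot be lowered. The choice $p=1/(1+e^R)$ gives $V_*/S=2R/\sinh R$. This behaves as $4Re^{-R}$ for large $R$, and so does $2/\int_0^1e^{Rs^2}ds$. The first coefficient in \eqref{intro2} is thus asymptotically optimal for both small and large $R$.

\subsubsection{Single qubit}\label{sec:qubit}

As in \cite{dBGKK}, take $\sigma=\operatorname{diag}(\frac12+a,\frac12-a)$ and let $\delta$ be half the first Pauli matrix. With $\omega=\log\frac{1+2a}{1-2a}$ and $y=\frac\omega2\coth\frac\omega2$, one has $S^{(2)}=y$, $V^{(2)}=2y^2$ and $N_\sigma(\delta)=|\omega|$. Therefore
\[
V^{(2)}-2S^{(2)}=\frac{\omega^2}{6}+O(\omega^4),
\]
and the constant in \eqref{pert} is optimal. For the pair $(\sigma+\lambda\delta,\sigma)$ we have $Q\sim\lambda^2y(y-1)$ and $N\sim\lambda|\omega|/2$, and we may take $R=O(\lambda)$. Letting $\lambda\to0$ and then $a\to0$ gives $Q/N^2\to1/3$, which matches \eqref{QR}.

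\section{Upper bound for the variance}\label{sec:upper}

In the qubit example the ratio $V^{(2)}/S^{(2)}=2y$ is unbounded, so $V$ is not bounded by any universal multiple of $S$ or of $\Vc$. In this section we show that a universal additive bound does hold. It involves the following functional of the testing curve:
\begin{equation}
\Gamma=2-\frac{\pi^2}{3}-2\int_0^\infty F(t)\log F(t)\,\frac{dt}{t} .
\end{equation}
Up to constants this is the cumulative residual entropy \cite{Rao} of $Z$. It vanishes when $\rho=\sigma$.

\begin{theorem}\label{thm:upper}
Let $\rho,\sigma$ be normal states with $S<\infty$ and $\Vc<\infty$.

(a) We have
\begin{equation}\label{upper}
V\leq\Vc+\Gamma\leq\Vc+2\sqrt{\Vc} .
\end{equation}

(b) For density matrices on a finite-dimensional space, $V=\Vc+\Gamma$ if and only if the space decomposes as $(\mathcal H_0\otimes\mathcal H_1)\oplus\mathcal H_2$ in such a way that
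\begin{equation}\label{extremal}
\rho=\big(|\psi\rangle\langle\psi|\otimes\tau\big)\oplus0,\qquad\sigma=(\sigma_0\otimes\tau)\oplus\sigma_2 ,
\end{equation}
for a unit vector $\psi$, a state $\tau$ and positive operators $\sigma_0,\sigma_2$.

(c) The supremum of $\sqrt V-\sqrt{\Vc}$ over finite-dimensional pairs is $1$.
\end{theorem}

Combined with Theorem \ref{thm:identity}, part (a) gives \eqref{intro3}. In particular, when $S<\infty$, $V$ is finite if and only if $\Vc$ is.

\subsection{A reverse comparison}

The inequality $F\leq G$ says that $Z$ is stochastically smaller than $U$. To prove the theorem we need an inequality in the opposite direction.

\begin{lemma}\label{lem:key}
For normal states with $S<\infty$ and all $\gamma,v>0$,
\begin{equation}\label{key}
\int_v^\infty G(t)\,\frac{dt}{t}\leq\frac\gamma v+\int_\gamma^\infty F(t)\,\frac{dt}{t} .
\end{equation}
\end{lemma}

We start from the integrated form of the eigenvalue counting formula of \cite[Proposition 3]{YG}; related formulas appear in \cite{BHT,LHC}. In the tracial setting, and also when $\rho$ is a singular density matrix,
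\begin{equation}\label{count}
\int_\gamma^\infty\Tr(\rho-t\sigma)_+\frac{dt}{t}=\int_0^\infty\Tr(K_w-\gamma)_+\,dw,\qquad K_w=\rho^{1/2}(\sigma+w)^{-1}\rho^{1/2} .
\end{equation}
This is proved in Appendix \ref{app:trace}. The idea is to test $K_w-\gamma$ against the spectral projections of $\rho$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Whenever \eqref{count} applies, we have
\begin{equation}\label{trial}
\Tr(K_w-\gamma)_+\geq\Tr\big[\{\rho>vw\}(K_w-\gamma)\big]=\Tr\big[\rho\{\rho>vw\}(\sigma+w)^{-1}\big]-\gamma\Tr\{\rho>vw\} .
\end{equation}
We integrate over $w>0$. The last term contributes $-\gamma/v$. By \eqref{NS}, the first term on the right contributes
\[
\int a\left(\int_0^{a/v}\frac{dw}{b+w}\right)\Tr\big[E_\rho(da)E_\sigma(db)\big]=\E\log\Big(1+\frac{e^X}{v}\Big)=\int_v^\infty G(t)\,\frac{dt}{t} .
\]
This is \eqref{key}. The general case follows from Appendix \ref{app:reduction}.
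\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
By \eqref{ZU}, Lemma \ref{lem:key} states that
\begin{equation}\label{stoploss}
\E(U-u)_+\leq\E(Z-x)_++e^{x-u}\qquad\text{for all real }u,x .
\end{equation}
The law of $Z$ has no atoms, so $D=-\log F(e^Z)$ is a standard exponential variable. Define
\[
g(z)=z-\log F(e^z),\qquad\widetilde U=g(Z)=Z+D .
\]
The function $g$ is a continuous increasing bijection from $\{z:F(e^z)>0\}$ onto $\mathbb R$. Given $u$, choose $x=g^{-1}(u)$ and put $d=u-x=-\log F(e^x)\geq0$. The variables $Z-x$ and $D-d$ always have the same sign. Hence
\begin{equation}\label{cx}
\E(\widetilde U-u)_+=\E(Z-x)_++\E(D-d)_+=\E(Z-x)_++e^{x-u}\geq\E(U-u)_+ .
\end{equation}
By Theorem \ref{thm:identity}, $\E\widetilde U=\E Y=\E U$. Thus $U$ is dominated in convex order by the square-integrable variable $\widetilde U$, and
\begin{equation}\label{vardiff}
\Var\widetilde U-\Var U=2\int_{-\infty}^\infty\big[\E(\widetilde U-u)_+-\E(U-u)_+\big]du\geq0 .
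\end{equation}
The event $\{Z>z\}$ is the upper tail of $D$ of probability $F(e^z)$, so
\[
\Cov(Z,D)=\int_{-\infty}^\infty\Cov(1_{Z>z},D)\,dz=-\int_0^\infty F(t)\log F(t)\,\frac{dt}{t} .
\]
Using \eqref{ZU} and $\Var D=1$, we see that the left side of \eqref{vardiff} equals $\Vc+\Gamma-V$. This proves the first inequality in \eqref{upper}.

For the second, write $\Cov(Z,D)=\Cov(Y,D)+\Cov(-W_1,D)$. The first term is at most $\sqrt{\Vc}$ by Cauchy--Schwarz. Among all couplings of two given laws, the monotone one has the largest covariance. The second term is therefore at most
\[
\Cov\big(-W_1,-\log(1-e^{-W_1})\big)=1-\int_0^1\log s\,\log(1-s)\,ds=\frac{\pi^2}{6}-1 .
\]
Hence $\Gamma\leq2\sqrt{\Vc}$.
\end{proof}

\subsection{Pure versus mixed}

We now determine when the bound is saturated.

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
For a pair of the form \eqref{extremal},
\[
F(t)=\Tr\big(|\psi\rangle\langle\psi|-t\sigma_0\big)_+,\qquad G(t)=\langle\psi|(1+t\sigma_0)^{-1}|\psi\rangle .
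\]
When $F(t)>0$, it is the only positive eigenvalue of $|\psi\rangle\langle\psi|-t\sigma_0$. As in \cite[Proposition 3.4]{BHT}, it then solves $\langle\psi|(F(t)+t\sigma_0)^{-1}|\psi\rangle=1$. This equation reads $G(t/F(t))=F(t)$, or $\Prob(U>g(z))=\Prob(Z>z)$. So $U$ and $\widetilde U$ have the same law, and $V=\Vc+\Gamma$.

Conversely, suppose that $V=\Vc+\Gamma$. By \eqref{vardiff} and continuity, \eqref{cx} is an equality for every $u$. Define the increasing function $\varphi(v)=\exp g^{-1}(\log v)$, with $\varphi(0)=0$. For each $v>0$, \eqref{trial} with $\gamma=\varphi(v)$ is an equality for almost every $w$, which means that
\[
\{K_w>\varphi(v)\}\leq\{\rho>vw\}\leq\{K_w\geq\varphi(v)\} .
\]
By Fubini's theorem, for almost every $w$ this holds for almost every $v$. It determines the spectral projections of $K_w$ and gives $K_w=\varphi(\rho/w)$. By continuity this is true for all $w>0$.

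Let $e_i$ be orthonormal eigenvectors spanning the support of $\rho$, with eigenvalues $r_i$. We have shown that, for all $w>0$,
\[
\langle e_i|(\sigma+w)^{-1}|e_j\rangle=0\quad(i\neq j),\qquad\langle e_i|(\sigma/r_i+w)^{-1}|e_i\rangle=\varphi(1/w) .
\]
By the first relation, the cyclic subspaces generated by $\sigma$ from the different $e_i$ are orthogonal. By the second, the spectral measure of $\sigma/r_i$ in $e_i$ does not depend on $i$. Each cyclic subspace can therefore be identified with one space $\mathcal H_0$, so that $e_i$ becomes $\psi$ and $\sigma$ becomes $r_i\sigma_0$. This is \eqref{extremal} with $\tau=\operatorname{diag}(r_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
For pure $\rho$ we may take $U=Z+D$, with $D$ an increasing function of $U$. Computing the variance of $Z=U-D$ gives
\[
V-\Vc=2\Cov(U,D)-\pi^2/3 .
\]
Any finitely supported law of $X$ can be realized up to a shift. Indeed, given values $x_j$ and probabilities $p_j$, take $\sigma\propto\operatorname{diag}(e^{-x_j})$ and $\psi=(\sqrt{p_j})_j$.

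Let $W$ be standard exponential, and let $X_0$ be a function of $W$ with finitely many values and $\E(X_0-W)^2\leq\epsilon^2$. Choose $X=\ell X_0+\text{const}$ with $\ell>0$. Then $\sqrt V\leq\ell(1+\epsilon)$. Since the monotone coupling maximizes the covariance, $\Cov(U,D)\geq\ell\Cov(X_0,W)\geq\ell(1-\epsilon)$. For large $\ell$ we obtain
\[
\sqrt V-\sqrt{\Vc}\geq\frac{V-\Vc}{2\sqrt V}\geq\frac{\ell(1-\epsilon)-\pi^2/6}{\ell(1+\epsilon)} .
\]
This tends to $1$ as $\ell\to\infty$ and $\epsilon\to0$. The matching upper bound is part (a).
\end{proof}

\section{Discussion}\label{sec:discussion}

We have confined the relative entropy variance, when it is finite, to the interval $[\Vc,\Vc+\Gamma]$, which depends only on the single-copy testing curve. Commuting pairs lie at the lower end, and finite-dimensional pairs with a pure null hypothesis lie at the upper end. The inequality \eqref{old} is the infinitesimal form of the lower bound. Because the constants are universal and $V$ is additive, the result also applies to many copies: if $V<\infty$, then for every $n$,
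\[
\sqrt{nV}-1\leq\sqrt{\Vc(\rho^{\otimes n}\|\sigma^{\otimes n})}\leq\sqrt{nV} .
\]

Some questions remain open. The best constant $c$ in the unconditional inequality $Q\geq cN^2$ lies between $1/6$ and $1/3$, by Theorem \ref{thm:ratio} and section \ref{sec:qubit}, and we have not determined it. We also do not know which values of $V$ occur for a prescribed testing curve when that curve does not come from a pure state. Finally, it would be interesting to compute the kernel $k(s,t)$ for subregions in conformal field theory, where Theorem \ref{thm:identity} applies without a cutoff.

\appendix

\section{Formulas in the tracial setting}\label{app:trace}

Formulas \eqref{count} and \eqref{log} are known for matrices \cite{YG,LHC}. We check them here for a finite trace, using the counting method of \cite{YG}. Obtaining an operator formula by differentiating a trace formula is also done in \cite{CGLL,YG}. In this appendix $\rho$ need not be normalized.

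\paragraph{The counting formula.}
Sylvester's law of inertia holds for a finite trace: if $A$ is self-adjoint and $B$ is invertible, then $\Tr\{B^*AB>0\}=\Tr\{A>0\}$. Indeed, the projection $P$ onto the image under $B$ of the range of $\{B^*AB>0\}$ is equivalent to $\{B^*AB>0\}$. It satisfies $P\wedge\{A\leq0\}=0$, so $\Tr P\leq\Tr\{A>0\}$. Using $B^{-1}$ gives the reverse inequality.

Take $B=(\sigma+w)^{-1/2}$ and $A=\rho-t(\sigma+w)$. The operators $B\rho B$ and $K_w$ have equivalent spectral projections on $(0,\infty)$, so for $t>0$
\[
\Tr\{\rho-t\sigma>tw\}=\Tr\{K_w>t\} .
\]
The integral of the left side over $w>0$ is $t^{-1}\Tr(\rho-t\sigma)_+$. Integrating also over $t>\gamma$ gives \eqref{count}. Invertibility of $\rho$ was not used.

\paragraph{The logarithm.}
Let $\rho$ be invertible, and let $I_\gamma(\rho)$ denote either side of \eqref{count}. We claim that
\begin{equation}\label{frenkel}
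I_\gamma(\rho)=\Tr\rho(\log\rho-\log\sigma-\log\gamma-1)+\gamma\Tr\sigma\qquad\text{if }\gamma\sigma\leq\rho .
\end{equation}
In this range both sides have $\gamma$-derivative $\Tr\sigma-\gamma^{-1}\Tr\rho$. It is therefore enough to show that their difference vanishes as $\gamma\to0$.

Put $f(w)=\Tr\min(\rho/w,\gamma)$. Since $\rho/(w+\|\sigma\|)\leq K_w\leq\rho/w$, we have
\[
f(w+\|\sigma\|)\leq\Tr\min(K_w,\gamma)\leq f(w) .
\]
Hence the integrals of $\Tr\min(K_w,\gamma)$ and $f(w)$ over $[0,\Lambda]$ differ by at most $\gamma\|\sigma\|\Tr1$. For $\Lambda\geq\|\rho\|/\gamma$,
\[
\int_0^\Lambda\Tr K_w\,dw=\Tr\rho\,[\log(\sigma+\Lambda)-\log\sigma],\qquad\int_0^\Lambda f(w)\,dw=\Tr\rho\,[1+\log(\gamma\Lambda)-\log\rho] .
\]
We use $(K_w-\gamma)_+=K_w-\min(K_w,\gamma)$ and let $\Lambda\to\infty$. This gives \eqref{frenkel} up to $O(\gamma)$, which proves the claim.

For self-adjoint $B$ we have $\Tr(\rho+B-t\sigma)_+\geq\Tr[(\rho+B-t\sigma)P_t]$, with equality at $B=0$. Thus $\int_\gamma^\infty P_t\,dt/t$ is a subgradient of $I_\gamma$ at $\rho$. For small $\gamma$, \eqref{frenkel} holds in a norm neighborhood of $\rho$, and shows that $I_\gamma$ is differentiable with gradient $\log\rho-\log\sigma-\log\gamma$. This proves \eqref{log}.

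\section{Extension to general von Neumann algebras}\label{app:reduction}

We now remove the tracial assumption from Theorem \ref{thm:identity}, from Lemma \ref{lem:key}, and from the inequality $N_\sigma(\delta)^2\leq12q(\sigma,\delta)$. We use Haagerup's reduction, as was done for Frenkel's formula in \cite{KSLC}. The variance is not monotone under restriction to subalgebras, so we control it through the tail functions $F$ and $G$, which are.

\begin{lemma}\label{lem:limit}
Let $(\rho_n,\sigma_n)$ be pairs with functions $F_n\to F$ and $G_n\to G$ pointwise, and suppose that
\begin{equation}\label{dom}
F_n(t)\leq F(t/2)+2/t,\qquad G_n(t)\leq G(t/2)+2/t,\qquad Q_n\to Q .
\end{equation}
If Theorem \ref{thm:identity} and Lemma \ref{lem:key} hold for each $(\rho_n,\sigma_n)$, they hold for $(\rho,\sigma)$.
\end{lemma}

\begin{proof}
For $j=1,2$ we have
\[
\E Z_n^j=\int_{-\infty}^\infty jx^{j-1}\big[F_n(e^x)-1_{x<0}\big]dx .
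\]
On $x<0$, dominated convergence applies by \eqref{FG}. On $x>0$, it applies by \eqref{dom} if the limiting integral is finite, and otherwise Fatou's lemma gives convergence to $+\infty$. The same argument works for $U_n$ and for both integrals in \eqref{key}. By \eqref{ZU} we get first $\E Y=S<\infty$, and then the convergence of both variances in $[0,\infty]$.
\end{proof}

\subsection{Comparable states}\label{app:comparable}

We use the reduction theorem in the following form \cite[Theorem 2.1 and its proof]{HJX}. Given a faithful normal state $\sigma$ on $\M$, there are a von Neumann algebra $\widehat\M\supset\M$, a faithful normal conditional expectation $\Phi:\widehat\M\to\M$, and increasing von Neumann subalgebras $\M_n$ with weak$^*$ dense union in $\widehat\M$, such that for $\hat\sigma=\sigma\circ\Phi$:
\begin{itemize}
\item each $\M_n$ is the range of a normal conditional expectation preserving $\hat\sigma$;
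\item $\hat\sigma|_{\M_n}$ has a bounded invertible density with respect to a faithful normal finite trace.
\end{itemize}
The second property holds because $\M_n$ is constructed as the centralizer of $\hat\sigma(e^{-a_n}\cdot)$, with $a_n\in\M_n$ bounded and self-adjoint. By Takesaki's theorem \cite{Takesaki}, the modular group of $\hat\sigma$ restricts on $\M$ and on $\M_n$ to the modular groups of the restricted states.

Suppose that $c\sigma\leq\rho\leq C\sigma$ with $0<c\leq C<\infty$, and put $\hat\rho=\rho\circ\Phi$. The pair $(\hat\rho,\hat\sigma)$ has the same $F$ and $G$ as $(\rho,\sigma)$. Indeed, $\Phi$ maps tests to tests, and by the Schwarz inequality replacing $a$ with $\Phi(a)$ does not decrease the expression in \eqref{G}. By Lemma \ref{lem:tests}, the two pairs also have the same $P_t$ at regular $t$.

The restrictions $(\rho_n,\sigma_n)$ of $(\hat\rho,\hat\sigma)$ to $\M_n$ are in the tracial setting. Kaplansky's density theorem gives $F_n\uparrow F$ and $G_n\uparrow G$. The tests of the restricted pairs satisfy $(\hat\rho-t\hat\sigma)(P_t^{(n)})=F_n(t)\to F(t)$, so $P_t^{(n)}\to P_t$ strongly at regular $t$ by Lemma \ref{lem:tests}. Hence $k_n\to k$ and $\tk_n\to\tk$ almost everywhere. These kernels are bounded by $1$ and supported in $[c,C]^2$, so $Q_n\to Q$. Lemma \ref{lem:limit} now proves Theorem \ref{thm:identity} and Lemma \ref{lem:key} for such pairs.

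Apply the same construction to $\rho=\sigma+\epsilon\delta$, and put $\hat\delta=\delta\circ\Phi$. The convergence of $\tk_n$ gives $q_n\to q(\sigma,\delta)$, where $q_n$ belongs to the restrictions to $\M_n$. For a contraction $B\in\M_m$ and $n\geq m$, the tracial inequality gives
\[
\big|\hat\delta(\theta^{\hat\sigma}_r(B)-B)\big|\leq|r|\sqrt{12q_n} .
\]
We let $n\to\infty$ and extend to all contractions in $\widehat\M$ by Kaplansky's theorem. Restricting to $\M$ gives $N_\sigma(\delta)^2\leq12q(\sigma,\delta)$.

\subsection{General states}

For $0<\eta<1$ put
\[
\rho_\eta=\frac{\rho+\eta\sigma}{1+\eta},\qquad\sigma_\eta=\frac{\sigma+\eta\rho}{1+\eta} .
\]
These satisfy $\eta\sigma_\eta\leq\rho_\eta\leq\eta^{-1}\sigma_\eta$. It remains to check the hypotheses of Lemma \ref{lem:limit} as $\eta\to0$.

By \eqref{G}, $(1+\eta)G_\eta(t)$ is the supremum over $a$ of
\[
\big[2\operatorname{Re}\rho(a)-\rho(a^*a)-t\sigma(aa^*)\big]+\eta\big[2\operatorname{Re}\sigma(a)-\sigma(a^*a)-t\rho(aa^*)\big] .
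\]
This is at most $G(t)+\eta$, and fixing $a$ shows that $\liminf G_\eta(t)\geq G(t)$. So $G_\eta\to G$. The same expression is also at most
\[
G(t/2)+2\eta|\sigma(a)|-\frac t2\sigma(aa^*)\leq G(t/2)+\frac{2\eta^2}{t},
\]
since $|\sigma(a)|^2\leq\sigma(aa^*)$. Restricting $a$ to projections proves the corresponding statements for $F_\eta$.

Finally, let $\hat t=(t+\eta)/(1+\eta t)$, which increases from $\eta$ to $1/\eta$. The functional $\rho_\eta-\hat t\sigma_\eta$ is a positive multiple of $\rho-t\sigma$, so its optimal test is $P_t$. The tests at thresholds outside $[\eta,1/\eta]$ are trivial. Changing variables gives
\[
Q_\eta=2\iint_{0<s<t}\frac{k(s,t)+\eta\tk(s,t)}{1+\eta}\,J(s)J(t)\,\frac{ds}{s}\frac{dt}{t},\qquad J(t)=\frac{(1-\eta^2)\,t}{(t+\eta)(1+\eta t)} .
\]
We have $J(s)\leq s/(s+\eta)$, $J(t)\leq1$, and $k+\eta\tk\leq k\,(s+\eta)/s$ by \eqref{kk}. The integrand is therefore at most $k$, and it tends to $k$ pointwise. By Fatou's lemma $Q_\eta\to Q$, whether or not $Q$ is finite. This completes the proofs.

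\end{document}
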